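\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convergence of Actor-Critic Midpoint Prediction to Geodesics:\\ Exact Criteria, Sharp Thresholds, and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kasaura's midpoint tree iteration builds geodesics from a cost that is accurate only at infinitesimal scales. It was known to be correct if it converges, its critics are eventually equicontinuous, and its limit actor is continuous. The last hypothesis cannot hold together with the others on any closed manifold. We replace these hypotheses by conditions that are necessary and sufficient, and we deduce convergence from them. In particular, the iteration converges if the initial cost is at least $\lambda$ times the distance for some $\lambda>1/\sqrt2$. For eventually equicontinuous critics and a symmetric distance, $\lambda>1/3$ suffices. Both constants are optimal. We also determine exactly how large a penalty on unbalanced splits must be to force convergence on every compact space, and we obtain the optimal convergence rate.
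\end{abstract}

\section{Introduction}
In many planning problems the cost of a short move is easy to evaluate, while the distance $d$ between remote states is unknown. The \emph{midpoint tree} framework of \citet{kasaura} is designed to find shortest paths in this situation. An actor $\pi_i$ proposes a midpoint for a pair of points by consulting a critic $V_i$, and the next critic $V_{i+1}$ adds up the values of the two halves. The first critic is a local approximation $C$ of $d$.

The main theorem of that paper concerns compact spaces. It identifies the limits with the distance and a midpoint map under four hypotheses: the critics converge, they are eventually equicontinuous, the actors converge, and the limit actor is continuous. This leaves two issues, both raised in its conclusion. First, convergence is assumed, and no condition is given that produces it. Second, many spaces have no continuous midpoint map. Among them are all closed manifolds and planar domains with holes.

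We resolve both issues in the same generality, and we allow the actor to minimize its loss only approximately. Theorem~\ref{thm:main} gives five conditions, each equivalent to the uniform convergence of $V_i/d$ to $1$. One of them is weaker than the earlier hypotheses, so the earlier theorem is a special case. Another can be checked before the iteration starts: it is enough that $C\ge\lambda d$ for some $\lambda>1/\sqrt2$. If the critics are eventually equicontinuous, this threshold falls to $1/(2+\theta^{-1})$, where $\theta$ measures the asymmetry of $d$ and equals $1$ in the symmetric case. Neither threshold can be lowered. In particular, one cannot simply delete the continuity of the actor from the earlier theorem, since on the circle the iteration has a wrong fixed point with a Lipschitz critic.

We then remove all conditions by adding a penalty of weight $\kappa_i$ on unbalanced splits to the critic. This forces convergence for all spaces and initial costs if and only if $\sum_i\kappa_i=\infty$ (Theorem~\ref{thm:penalty}). Finally, if $C-d=O(d^{1+p})$ and the minimization is accurate enough, every convergent run has error $O(2^{-pi})$. The single actor $\pi_i$ then generates curves whose excess length is of the same order (Theorem~\ref{thm:rate}). Table~\ref{tab} compares the guarantees.

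\begin{table}[ht]
\centering
\begin{tabular}{|r|ccc|}
\hline
 & \citet{kasaura} & Theorem~\ref{thm:main}(b) & Theorem~\ref{thm:penalty}\\
\hline
Critic update & sum & sum & penalized sum\\
Convergence of critics & assumed & proved & proved\\
Equicontinuity of critics & assumed & proved & proved\\
Continuous limit actor & assumed & not needed & not needed\\
Other condition & none & $\inf V_j/d>1/\sqrt2$ for one $j$ & $\sum_i\kappa_i=\infty$\\
\hline
\end{tabular}
\caption{Comparison of Guarantees}
\label{tab}
\end{table}

\section{Related Works}
\subsection{Goal-Conditioned Reinforcement Learning and Sub-Goals}
Midpoint trees modify the sub-goal trees of \citet{jurgenson}, which minimize the sum of the two values and start from an upper bound on the distance. \citet{park} use a related divide-and-conquer update for offline value learning. \citet{ke} observe that a sufficiently accurate cost selects sub-goals that shorten the remaining problem by a constant factor. The first step of our Lemma~\ref{lem:contraction} is of this kind. Their analysis takes the accuracy of the cost as a hypothesis, whereas we study how it evolves.

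The closest work is \citet{kasaura}, and we know of no later improvement of its theory. We take from it the iteration, the upper bound obtained by testing a true midpoint, the propagation of lower bounds by the triangle inequality, and the idea of enlarging the range of distances on which the critic is accurate. The discontinuous fixed point in Example~\ref{ex:interval} is also from that paper.

\subsection{Discrete Geodesics}
\citet{rumpf} minimize the energy $N\sum_k W(y_{k-1},y_k)$ over chains of $N$ steps in a Riemannian manifold, where $W=d^2+O(d^3)$. They prove that the minimum is $d^2(1+O(d/N))$. With $\kappa_i\equiv1$ and exact minimization, our penalized critic $V_n$ is the square root of this minimum for $W=C^2$ and $N=2^n$. Thus the Riemannian case of our critic estimate with $\kappa_i\equiv1$ and $p=1$ is theirs. For $\kappa_i<1$, which includes the original iteration, the actor and the critic use different objectives, and this description by a minimal energy is no longer available.

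\section{Preliminaries and Notation}
We describe the general setting in \S~\ref{sec:qm} and a class of examples in \S~\ref{sec:fg}.

\subsection{Quasi-Metric Space}\label{sec:qm}
A \emph{pseudo-quasi-metric} is a function $d:X\times X\to[0,\infty)$ that vanishes on the diagonal and obeys the triangle inequality. The balls $B_r(x)=\{y\mid d(x,y)<r\}$ generate its topology. It is \emph{weakly symmetric} if $d(x,y_k)\to0$ implies $d(y_k,x)\to0$. A \emph{midpoint} of $(x,y)$ is a point $z$ with $d(x,z)=d(z,y)=d(x,y)/2$. The \emph{midpoint property} means that every pair has one.

Except in \S~\ref{sec:fe}, $(X,d)$ is compact, is weakly symmetric, has the midpoint property, and has diameter $\Delta>0$. Its topology is then that of the pseudometric $\bar d(x,y):=\max\{d(x,y),d(y,x)\}$, and $d$ is continuous. Ratios with denominator $d$ are always taken over pairs with $d>0$. The \emph{reversibility} is
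\[
\theta:=\sup d(y,x)/d(x,y)\in[1,\infty],
\]
and $\theta^{-1}:=0$ if $\theta=\infty$.

Functions $f_i:X\times X\to\mathbb R$ are \emph{eventually equicontinuous} if, for every pair $P$ and every $\varepsilon>0$, there are an index $I$ and a neighborhood of $P$ on which $|f_i-f_i(P)|<\varepsilon$ for all $i\ge I$. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $d(x_k,y_k)\to0$, then $\bar d(x_k,y_k)\to0$. Indeed, along any subsequence with $x_k\to x$ we also have $y_k\to x$.
\item[(F2)] Every pair $(x,y)$ is joined by a \emph{geodesic}, that is, a continuous $\gamma:[0,1]\to X$ with $d(\gamma(s),\gamma(t))=(t-s)d(x,y)$ for $s\le t$. Repeated bisection defines $\gamma$ at dyadic times, and it extends by (F1) and compactness.
\item[(F3)] Eventual equicontinuity is uniform, by a finite covering argument. That is, for each $\varepsilon>0$ there are $I$ and $\delta>0$ such that $|f_i(P)-f_i(P')|<\varepsilon$ whenever $i\ge I$ and $P,P'$ are $\delta$-close in $\bar d$ in both coordinates. Hence, if such a sequence converges pointwise to a continuous function on a closed set, it converges uniformly there.
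\end{enumerate}
The \emph{length} of a continuous curve $\gamma$ is the supremum of $\sum_k d(\gamma(t_{k-1}),\gamma(t_k))$ over partitions of its domain.

\subsection{Finsler Geometry}\label{sec:fg}
Let $M\subseteq\mathbb R^n$ be compact and convex. By a \emph{Lipschitz Finsler metric} we mean a continuous $F:M\times\mathbb R^n\to[0,\infty)$ that is positively homogeneous and subadditive in the second variable and satisfies
\begin{equation}\label{eq:finsler}
F(x,v)\ge\mu\|v\|,\qquad |F(x,v)-F(x',v)|\le L\|x-x'\|\,\|v\|
\end{equation}
for constants $\mu>0$ and $L\ge0$. The distance $d(x,y)$ is the infimum of $\int F(\gamma,\dot\gamma)$ over Lipschitz curves in $M$ from $x$ to $y$. It is comparable to $\|y-x\|$, so $(M,d)$ is compact and weakly symmetric. Halving almost shortest curves and passing to a limit gives midpoints.

\section{Theoretical Results}
We define the iteration in \S~\ref{sec:mt} and study its fixed points in \S~\ref{sec:fe}. The main theorem and the examples showing its sharpness are in \S~\ref{sec:it}. The penalty and the rate are treated in \S~\ref{sec:pen} and \S~\ref{sec:rate}, and applications follow in \S~\ref{sec:fc} and \S~\ref{sec:fs}.

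\subsection{Midpoint Tree}\label{sec:mt}
Fix a cost $C:X\times X\to[0,\infty)$, an exponent $p>0$, and tolerances $\eta_i\ge0$ with $\eta_i\to0$. For actors $\pi_i:X\times X\to X$ and critics $V_i:X\times X\to\mathbb R$, write
\[
a_i(x,y):=V_i(x,\pi_i(x,y)),\qquad b_i(x,y):=V_i(\pi_i(x,y),y).
\]
We omit the argument $(x,y)$ when it is clear. A \emph{run} is a sequence $(V_i,\pi_i)_{i\ge0}$ with $V_0=C$ and
\begin{align}
a_i^2+b_i^2&\le(1+\eta_id(x,y)^p)^2\inf_w\left(V_i(x,w)^2+V_i(w,y)^2\right),\label{eq:actor}\\
V_{i+1}&=a_i+b_i.\label{eq:critic}
\end{align}
The iteration of \citet{kasaura} is the case $\eta_i\equiv0$. We allow tolerances because $V_i$ can be discontinuous, so that attainment of the infimum is not automatic.

\subsection{Functional Equation}\label{sec:fe}
In this subsection, $(X,d)$ is any pseudo-quasi-metric space with the midpoint property. A fixed point of the exact iteration satisfies
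\begin{equation}\label{eq:fe}
V(x,y)=V(x,\pi(x,y))+V(\pi(x,y),y),\qquad
\pi(x,y)\in\argmin_w\left(V(x,w)^2+V(w,y)^2\right).
\end{equation}
A true midpoint may jump when the endpoints move, but its distances from the endpoints do not. We therefore impose regularity only on
\[
u(x,y):=d(x,\pi(x,y)),\qquad v(x,y):=d(\pi(x,y),y).
\]

\begin{proposition}\label{prop:fe}
Let $V$ and $\pi$ satisfy \eqref{eq:fe}, and let $u$ and $v$ vanish on the diagonal. Suppose that for every $\xi>0$ there is $\zeta>0$ such that, for all $x,y,y'$,
\begin{equation}\label{eq:reg}
d(y,y')<\zeta\implies u(x,y')\le u(x,y)+\xi\ \text{ and }\ v(y,x)\le v(y',x)+\xi.
\end{equation}
Let $0<\alpha\le\beta<\sqrt2\,\alpha$. If $\alpha d\le V\le\beta d$ on $\{d<\delta\}$ for some $\delta>0$, then $\alpha d\le V\le\beta d$ everywhere.
\end{proposition}
\begin{proof}
Write $a=V(x,\pi(x,y))$ and $b=V(\pi(x,y),y)$. If $|V|\le\beta d$ on $\{d<r\}$, testing a midpoint in \eqref{eq:fe} gives
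\begin{equation}\label{eq:feup}
V^2\le2(a^2+b^2)\le\beta^2d^2
\end{equation}
on $\{d<2r\}$. By induction, \eqref{eq:feup} holds everywhere.

Put $q:=\beta/(\sqrt2\,\alpha)<1$ and fix $s\in(q,1)$. Suppose that $V\ge\alpha d$ on $\{d<r\}$. It suffices to extend this bound to $\{d<rs/q\}$. If a pair in the latter set has $u<r$, then $\alpha u\le a\le\beta d/\sqrt2$, so $u<sr$. The same holds for $v$. Thus neither function takes a value in $[sr,r)$ on this set.

Take $\zeta$ for $\xi=(1-s)r$, and let $d(x,y)<rs/q$. Repeated bisection gives $x=y_0,\dots,y_N=y$ with $d(y_j,y_{j+1})=d(x,y)/N<\zeta$. All pairs $(x,y_j)$ and $(y_j,y)$ lie in $\{d<rs/q\}$. The numbers $u(x,y_j)$ start at $0$ and increase by at most $\xi$ per step, so they stay below $sr$. The same is true of $v(y_j,y)$ as $j$ decreases from $N$. Hence $u(x,y),v(x,y)<r$, and $V(x,y)\ge\alpha(u+v)\ge\alpha d(x,y)$.
\end{proof}

\begin{remark}
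\citet[\S~4.2]{kasaura} proves this for uniformly continuous $\pi$, with $\alpha=1-\varepsilon$, $\beta=1+\varepsilon$, and $\varepsilon<1/9$. Uniform continuity implies \eqref{eq:reg} by the triangle inequality, and our range is $\varepsilon<3-2\sqrt2$. Moreover, \eqref{eq:reg} holds for every midpoint map, continuous or not, because then $u=v=d/2$.
\end{remark}

\subsection{Iteration}\label{sec:it}
From now on we assume the following.

\begin{assumption}\label{ass}
The cost $C$ lies between two positive constant multiples of $d$, and
\[
\omega(t):=\sup\left\{\left|C(x,y)/d(x,y)-1\right|\;\middle|\;0<d(x,y)\le t\right\}
\]
tends to $\omega(0):=0$ as $t\to0$.
\end{assumption}

The assumptions on $C$ in \citet[\S~4.3]{kasaura} imply this one (Lemma~\ref{lem:ass}). We do not require $C$ to be continuous. By induction $V_i\ge(\inf C/d)\,d$, so the infimum in \eqref{eq:actor} is positive when $d(x,y)>0$. When $d(x,y)=0$, it is zero and is attained at $x$. Thus runs always exist if all $\eta_i$ are positive.

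For a run, define
\[
\lambda_i:=\inf V_i/d,\qquad e_i:=\sup|V_i/d-1|.
\]
Let $h_i(x,y)$ be the larger and $g_i(x,y)$ the smaller of the distances $d(x,\pi_i(x,y))$ and $d(\pi_i(x,y),y)$.

\begin{theorem}\label{thm:main}
For every run, the following conditions are equivalent.
\begin{enumerate}
\item[(a)] $e_i\to0$, that is, $V_i/d\to1$ uniformly.
\item[(b)] $\lambda_j>1/\sqrt2$ for some $j\ge0$.
\item[(c)] $(V_i)$ is eventually equicontinuous, and $\lambda_j>1/(2+\theta^{-1})$ for some $j\ge0$.
\item[(d)] $(V_i)$ is eventually equicontinuous, and the pointwise upper limit $\limsup_i h_i$ is continuous.
\item[(e)] $(h_i)$ is eventually equicontinuous.
\item[(f)] $\sum_i\inf\{g_i(x,y)\mid d(x,y)\ge\rho\}=\infty$ for every $\rho\in(0,\Delta]$.
\end{enumerate}
When they hold, $h_i/d$ and $g_i/d$ tend to $1/2$ uniformly. In particular, every cluster point of $(\pi_i(x,y))_i$ is a midpoint of $(x,y)$.
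\end{theorem}
The proof is in Appendix~\ref{app:main}. Condition (f) shows that a run can fail in only one way: for some pairs that stay far apart, the actors return points so close to an endpoint that the total progress is finite.

\begin{remark}
Suppose that $(V_i)$ is eventually equicontinuous and that $\pi_i$ converges pointwise to a continuous $\pi$. Then $h_i$ converges pointwise to a continuous function, so (d) holds. This recovers the theorem of \citet[\S~4.3]{kasaura}, with convergence of the critics as a conclusion, and in a uniform sense.

The hypotheses of that theorem force $X$ to be contractible. Indeed, the geodesics obtained by bisecting with a continuous midpoint map depend continuously on their endpoints, and so they contract $X$ to a point. Theorem~\ref{thm:main} has no such restriction, as the next statement shows.
\end{remark}

\begin{corollary}
If $C\ge\lambda d$ for some $\lambda>1/\sqrt2$, then $e_i\to0$ for every run. For any $C$ satisfying Assumption~\ref{ass} and all sufficiently large $K$, every run started from $C+KC^2$ has $e_i\to0$.
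\end{corollary}
\begin{proof}
The first claim is (b) with $j=0$. The cost $C+KC^2$ satisfies Assumption~\ref{ass}. Choose $t>0$ with $\omega(t)\le1/4$. Then $C\ge3d/4$ on $\{d\le t\}$, and $KC^2\ge d$ on $\{d>t\}$ once $Kt(\inf C/d)^2\ge1$.
\end{proof}

The following examples show that the constants in (b) and (c) are optimal. They use exact minimization and continuous costs.

\begin{example}\label{ex:interval}
Let $X=[0,T]$ with $T>\sqrt2$, and let $C=\min\{d,1\}$. If $V_i\ge\min\{d,1\}$, then for all $w$,
\begin{equation}\label{eq:trunc}
V_i(x,w)^2+V_i(w,y)^2\ge\min\{d(x,y)^2/2,\,1\}.
\end{equation}
Let $\pi_i(x,y)$ be the midpoint if $d(x,y)\le\sqrt2$, and $x$ otherwise. By induction, these choices attain the bound \eqref{eq:trunc}, and for $i\ge1$ the critic equals $d$ on $\{d\le\sqrt2\}$ and $1$ elsewhere. This is the fixed point in \citet[\S~4.2]{kasaura}, reached here from a continuous cost. We have $\lambda_i=1/T$ for all $i$, which can be arbitrarily close to $1/\sqrt2$.
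\end{example}

\begin{example}\label{ex:disk}
Let $X$ be a closed Euclidean disk of diameter $\sqrt2$, and let $C=\min\{d,1\}$. Choose nonempty sets $A_0\supseteq A_1\supseteq\cdots$ of diametral pairs with empty intersection. Let $\pi_i(x,y)$ be $x$ on $A_i$ and $(x+y)/2$ elsewhere. By induction, these choices attain the bound \eqref{eq:trunc}, and $V_{i+1}$ equals $1$ on $A_i$ and $d$ elsewhere. Thus $\lambda_i=1/\sqrt2$ for all $i$, although $h_i\to d/2$ pointwise. So the inequality in (b) must be strict, and equicontinuity cannot be omitted from (d).
\end{example}

\begin{example}\label{ex:circle}
Fix $\theta\in[1,\infty)$ and put $D:=2+\theta^{-1}$. On the circle $X=\mathbb R/2D\mathbb Z$, let forward motion cost $1$ and backward motion cost $\theta$ per unit. This Finsler metric has reversibility $\theta$, and
\[
d(x,x+t)=\min\{t,\ \theta(2D-t)\}\qquad(0\le t\le2D).
\]
We give every point a fictitious shortcut of cost $1$ to its antipode:
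\[
C(x,y):=\min\{d(x,y),\ 1+d(x+D,y)\}.
\]
Translation by $D$ is an isometric involution, so $C$ obeys the triangle inequality. We have $C=d$ wherever $C<1$. Also $d(x,y)\le D+d(x+D,y)$, so $d/D\le C\le d$, with equality on the left at antipodal pairs.

Fix $(x,y)$, and write $a=C(x,w)$, $b=C(w,y)$, and $s=d(x+D,y)$. We claim that $a^2+b^2$ has a minimizer $w$, and that every minimizer satisfies $a+b=C(x,y)$.

If $C(x,y)=d(x,y)$, let $w$ be a midpoint. If $C(x,y)=1+s$ with $s\ge1$, let $w$ be the point of a geodesic from $x+D$ to $y$ with $d(w,y)=(1+s)/2$. In both cases $a,b\le C(x,y)/2$. Since every point satisfies $2(a^2+b^2)\ge(a+b)^2\ge C(x,y)^2$, the claim follows.

It remains to treat $C(x,y)=1+s$ with $s<1$. Then $y=x+D+s$ or $y=x+D-s/\theta$, and either way $d(x,y)>2$. Hence every $w$ satisfies $\max\{a,b\}\ge1$, as well as $a+b\ge1+s$. If $a\ge1$, then
\[
a^2+b^2-(1+s^2)=(a-1)^2+(b-s)^2+2(1-s)(a-1)+2s(a+b-1-s)\ge0,
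\]
with equality only for $(a,b)=(1,s)$. The case $b\ge1$ is symmetric. The point $w=x+D$ attains the bound, which proves the claim.

Therefore $V_i=C$ for all $i$, however ties are broken. The critics are equicontinuous, and $\lambda_i=1/(2+\theta^{-1})$ for all $i$. So the constant in (c) is optimal for every finite $\theta$.
\end{example}

\subsection{Penalized Critic}\label{sec:pen}
In these examples, an actor that returns an endpoint leaves the value of the pair unchanged. To prevent this, choose weights $\kappa_i\in[0,1]$, keep \eqref{eq:actor}, and replace \eqref{eq:critic} by
\begin{equation}\label{eq:pen}
V_{i+1}=\sqrt{(a_i+b_i)^2+\kappa_i(a_i-b_i)^2}.
\end{equation}
We call the result a \emph{penalized run}. The new update requires no further information on the metric.

\begin{theorem}\label{thm:penalty}
If $\sum_i\kappa_i=\infty$, then every penalized run, for every $X$ and $C$, satisfies $e_i\to0$, and $h_i/d$ and $g_i/d$ tend to $1/2$ uniformly.

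If $\sum_i\kappa_i<\infty$, there is a penalized run on a Euclidean interval, with continuous $C$ and exact minimization, whose critics do not converge to $d$ even pointwise.
\end{theorem}
The proof is in Appendix~\ref{app:pen}. For example, any positive constant weight works, and so does $\kappa_i=1/(i+1)$.

\subsection{Rate of Convergence}\label{sec:rate}
Once a run converges, its rate is governed by the local accuracy of $C$, regardless of the weights.

\begin{theorem}\label{thm:rate}
Suppose that $|C-d|\le Kd^{1+p}$ for some $K$, and that $\sum_i2^{pi}\eta_i<\infty$. For every run or penalized run with $e_i\to0$, there are constants $A$ and $I$ with the following properties.
\begin{enumerate}
\item For all $i$, we have $|V_i-d|\le A\,2^{-pi}d^{1+p}$.
\item Let $i\ge I$ and $x,y\in X$. The points obtained by bisecting $(x,y)$ indefinitely with the single actor $\pi_i$, indexed by dyadic times, extend to a continuous curve from $x$ to $y$. Its length is at most $d(x,y)+A\,2^{-pi}d(x,y)^{1+p}$.
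\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:rate}. The constants may depend on the run.

\begin{example}
Let $X=[0,1]$ and $C=d+d^{1+p}$, and put $f_i(t):=t+2^{-pi}t^{1+p}$. The function $f_i^2$ is increasing and strictly convex. So, if $V_i=f_i\circ d$, the midpoint is the only exact minimizer, and $V_{i+1}=2f_i(d/2)=f_{i+1}\circ d$. Thus $V_i-d=2^{-pi}d^{1+p}$, and the rate in the first statement is optimal.
\end{example}

\subsection{Finsler Case}\label{sec:fc}
Let $(M,F)$ be as in \S~\ref{sec:fg}. The cost proposed by \citet[\S~4.4]{kasaura} is $C(x,y)=F(x,y-x)$. Here our conditions can be read off from $F$ alone.

\begin{proposition}\label{prop:finsler}
Let $p=1$ and $\sum_i2^i\eta_i<\infty$. The conclusions of Theorem~\ref{thm:rate} hold for
\begin{enumerate}
\item every run started from $C$, if there is $\lambda>1/\sqrt2$ with $F(x,v)\ge\lambda F(x',v)$ for all $x,x',v$;
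\item every run started from $C+\frac{L}{2\mu^2}C^2$;
\item every penalized run started from $C$, if $\sum_i\kappa_i=\infty$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:finsler}. Uniqueness of geodesics is not required.

\subsection{Free Space}\label{sec:fs}
The failure described by Theorem~\ref{thm:main}(f) occurs for the Euclidean cost in the presence of a wall. Let $X$ be the planar region given in polar coordinates by $1\le r\le2$ and $\pi/6\le\varphi\le11\pi/6$. Let $d$ be the length of a shortest path inside $X$, and let $C(x,y)=\|y-x\|$.

For points with radii $r\ge r'$ that subtend an angle $\psi\in[0,\pi]$, we have $C^2=(r-r')^2+4rr'\sin^2(\psi/2)$. If $C<1$, then $\psi<\pi/3$, so the shorter angular interval between them avoids the removed sector. The path that is linear in polar coordinates then gives
\[
C\le d\le\sqrt{r/r'}\,\frac{\psi/2}{\sin(\psi/2)}\,C\le\tfrac32\,C.
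\]
The middle factor is $1+O(C)$. Hence Assumption~\ref{ass} holds and $|C-d|=O(d^2)$.

In any run, $V_i(x,y)$ is a sum of values of $C$ along a chain from $x$ to $y$. So $V_i(x,y)<1$ implies $d(x,y)<3/2$. The two inner corners $x_*,y_*$ have $C=1$ and $d=5\pi/3>3$. Thus every $w$ satisfies $\max\{V_i(x_*,w),V_i(w,y_*)\}\ge1$. As long as $V_i(x_*,y_*)=1$, the exact minimizers for this pair are therefore its two endpoints. A run that minimizes exactly at this pair has $V_i(x_*,y_*)=1$ for all $i$, and its chain jumps across the wall at every depth. On the same space, Theorems~\ref{thm:penalty} and~\ref{thm:rate} show that penalized runs with $\sum_i\kappa_i=\infty$ and $\sum_i2^i\eta_i<\infty$ (for $p=1$) converge at rate $O(2^{-i})$.

\section{Conclusion and Future Work}
We characterized the runs of the midpoint tree iteration whose relative error tends to zero uniformly, without any continuity of the midpoints. We found the optimal thresholds with and without equicontinuity of the critics, the exact amount of penalty that makes convergence unconditional, and the optimal rate.

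Our results concern the iteration on functions. They allow errors in the actor's minimization, but they do not cover sampling errors in the critic or the training of neural networks. Two smaller questions also remain. We do not know whether the ratio $\sqrt2$ in Proposition~\ref{prop:fe} is optimal. Nor do we know whether pointwise convergence of the actors to a continuous map implies, by itself, pointwise convergence of the critics to $d$. Example~\ref{ex:disk} shows that it does not imply uniform convergence.

\appendix
\section{Proofs}

\subsection{Basic Estimates}\label{app:basic}
We first compare Assumption~\ref{ass} with the assumptions of \citet{kasaura}, which are the hypotheses of the next lemma.

\begin{lemma}\label{lem:ass}
Let $C:X\times X\to\mathbb R$ be continuous. Suppose that $C(x,y_k)\to0$ implies $d(x,y_k)\to0$. Suppose also that for all $x$ and $\varepsilon>0$ there is $\delta>0$ with $|C-d|\le\varepsilon d$ on $B_\delta(x)\times B_\delta(x)$. Then Assumption~\ref{ass} holds.
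\end{lemma}
\begin{proof}
The local estimate gives $C=0$ wherever $d=0$. A sequence of pairs with $d\to0$ has a subsequence along which both coordinates tend to one point, so the local estimate also gives $\omega(t)\to0$. Let $d(x,y)>0$, and let $\gamma$ be a geodesic from $x$ to $y$. The function $C(x,\gamma(t))$ is continuous and is positive for small $t>0$. It has no zero in $(0,1]$, by the first hypothesis applied to constant sequences. Thus $C(x,y)>0$. So $C/d$ is continuous and positive on each compact set $\{d\ge t\}$ with $t>0$, which completes the proof.
\end{proof}

The rest of this subsection applies to both runs and penalized runs. Of the critic update we use only
\begin{equation}\label{eq:sandwich}
a_i+b_i\le V_{i+1}\le G_i:=\sqrt{2(a_i^2+b_i^2)}.
\end{equation}
In particular, $V_i\ge0$ for all $i$.

Given a pair $(x,y)$ and indices $n\ge j$, split the pair with $\pi_{n-1}$, split both halves with $\pi_{n-2}$, and continue down to $\pi_j$. We call the resulting $2^{n-j}$ consecutive pairs the \emph{level-$j$ pieces}. By \eqref{eq:sandwich} and the triangle inequality, sums over these pieces satisfy
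\begin{equation}\label{eq:chain}
V_n(x,y)\ge\sum_PV_j(P),\qquad\sum_Pd(P)\ge d(x,y).
\end{equation}
Define
\[
U_n(t):=\left(1+\omega(2^{-n}t)\right)\exp\Big(t^p\sum_{j<n}2^{p(j+1-n)}\eta_j\Big).
\]
Each $U_n$ is nondecreasing and at least $1$. Since $\eta_j\to0$, we have $U_n(\Delta)\to1$. Put $\Lambda:=\sup_nU_n(\Delta)<\infty$ and $\tilde\omega(t):=\omega(\Lambda t/\lambda_0)$. Note that $0<\lambda_0\le1\le\Lambda$.

\begin{lemma}\label{lem:basic}
For all $n\ge0$:
\begin{enumerate}
\item $\lambda_{n+1}\ge\lambda_n$;
\item $V_n\le U_n(d)\,d$ and $G_n\le U_{n+1}(d)\,d$;
\item $h_n\le\Lambda d/\lambda_0$ and $V_n\ge(1-\tilde\omega(d))\,d$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement follows from \eqref{eq:chain}.

For the second, $V_0\le U_0(d)\,d$ by the definition of $\omega$. If $V_n\le U_n(d)\,d$, testing a midpoint in \eqref{eq:actor} gives
\[
V_{n+1}\le G_n\le(1+\eta_nd^p)\,U_n(d/2)\,d\le U_{n+1}(d)\,d.
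\]

For the third, $\lambda_0h_n\le\max\{a_n,b_n\}\le V_{n+1}\le\Lambda d$. Also, every level-$0$ piece $P$ of $(x,y)$ has $\lambda_0d(P)\le C(P)\le V_n(x,y)\le\Lambda d(x,y)$. Hence $C(P)\ge(1-\tilde\omega(d(x,y)))\,d(P)$. If this factor is negative, the claim is trivial. Otherwise it follows from \eqref{eq:chain}.
\end{proof}

Call $r>0$ \emph{good} if $V_i/d\to1$ uniformly on $\{0<d\le r\}$. By Lemma~\ref{lem:basic}, only the lower bound on $V_i/d$ needs to be checked. Any positive number below a good number is good, and $e_i\to0$ if and only if $\Delta$ is good.

\begin{lemma}\label{lem:contraction}
Let $r>0$ and $\lambda>1/\sqrt2$. If $V_i\ge\lambda d$ on $\{d\le\Lambda r/\lambda_0\}$ for all large $i$, then $r$ is good. In particular, all sufficiently small $r$ are good.
\end{lemma}
\begin{proof}
Both halves of a pair with $d\le r$ lie in $\{d\le\Lambda r/\lambda_0\}$. So, for large $i$,
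\[
\lambda h_i\le\max\{a_i,b_i\}\le G_i/\sqrt2\le U_{i+1}(\Delta)\,d/\sqrt2\qquad\text{on }\{d\le r\}.
\]
Thus there are $q<1$ and $I$ such that $h_i\le qd$ on $\{d\le r\}$ for $i\ge I$. Starting from level $n\ge I$, the level-$I$ pieces of a pair in this set have $d(P)\le q^{n-I}r$. By \eqref{eq:chain} and Lemma~\ref{lem:basic}(3), $V_n\ge(1-\tilde\omega(q^{n-I}r))\,d$ on $\{d\le r\}$. Hence $r$ is good. For small $r$, the hypothesis holds with $\lambda=3/4$ by Lemma~\ref{lem:basic}(3).
\end{proof}

\begin{lemma}\label{lem:balance}
Fix $i$ and $(x,y)$, and let $0\le e<1$. Suppose that $V_i\ge(1-e)d$ at both $(x,\pi_i(x,y))$ and $(\pi_i(x,y),y)$. Put $\sigma:=U_{i+1}(\Delta)/(1-e)$. Then, at $(x,y)$,
\[
V_{i+1}\ge(1-e)d,\qquad d-h_i\le g_i\le h_i\le\tfrac12\left(\sigma+\sqrt{\sigma^2-1}\right)d.
\]
\end{lemma}
\begin{proof}
The triangle inequality gives $h_i+g_i\ge d$, so $V_{i+1}\ge(1-e)(h_i+g_i)\ge(1-e)d$. Moreover,
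\[
(h_i+g_i)^2+(h_i-g_i)^2\le G_i^2/(1-e)^2\le\sigma^2d^2.
\]
Thus $h_i+g_i\le\sigma d$ and $h_i-g_i\le\sqrt{\sigma^2-1}\,d$.
\end{proof}

We record two consequences. First, $e_i\to0$ implies that $h_i/d$ and $g_i/d$ tend to $1/2$ uniformly. Second, if $r$ is good and $\varepsilon>0$, then for all large $i$ and simultaneously for all pairs,
\begin{equation}\label{eq:gap}
h_i\le r\implies h_i\le(\tfrac12+\varepsilon)d\ \text{ and }\ V_{i+1}\ge(1-\varepsilon)d.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Assume (a). We have just seen that $h_i/d$ and $g_i/d$ tend to $1/2$ uniformly. This gives (f) and the last assertions of the theorem. A sequence that converges uniformly to a continuous function is eventually equicontinuous, and $\lambda_i\to1$. Hence (b)--(e) hold as well.

\paragraph{(b) implies (a).} Since $(\lambda_i)$ is nondecreasing, Lemma~\ref{lem:contraction} applies with $r=\Delta$.

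\paragraph{(f) implies (a).} Fix $\rho\in(0,\Delta]$ and put $\rho':=\lambda_0\rho/\Lambda$. Suppose that some pair, split from level $n$, has a level-$0$ piece $P_0$ with $d(P_0)\ge\rho$. Let $P_j$ be the level-$j$ piece from which $P_0$ descends. One half of $P_{j+1}$ is $P_j$, and the other has distance at least $g_j(P_{j+1})$. So
\[
V_{j+1}(P_{j+1})\ge V_j(P_j)+\lambda_0\,g_j(P_{j+1}).
\]
In particular, $\Lambda d(P_j)\ge V_j(P_j)\ge\lambda_0\rho$, so that $d(P_j)\ge\rho'$ for all $j$. Summing gives
\[
\Lambda\Delta\ge V_n(P_n)\ge\lambda_0\sum_{j<n}\inf_{d\ge\rho'}g_j.
\]
By (f), this is impossible for large $n$. For such $n$, all level-$0$ pieces of all pairs have $d<\rho$, and \eqref{eq:chain} gives $\lambda_n\ge1-\omega(\rho)$. Since $\rho$ is arbitrary, (a) follows.

\medskip
For the remaining implications, we assume that (a) fails and show that (e), (d), and (c) fail. Let $R$ be the supremum of the good numbers. Then $R\le\Delta$, and $R>0$ by Lemma~\ref{lem:contraction}. Put $S:=\{d\le3R/2\}$. Applying \eqref{eq:gap} with $r=0.9R$ and $\varepsilon=1/30$, we find that for all large $i$,
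\begin{equation}\label{eq:gap2}
h_i\text{ takes no value in }(0.8R,\,0.9R]\text{ on }S.
\end{equation}
If $\gamma$ is a geodesic joining $(x,y)\in S$, then $(x,\gamma(t))\in S$ for all $t$. Also $h_i(x,x)=0$ by Lemma~\ref{lem:basic}(3).

\paragraph{(e) fails.} Suppose that (e) holds, and take $I$ and $\delta$ from (F3) for $\varepsilon=0.1R$. Increase $I$ so that \eqref{eq:gap2} holds for $i\ge I$. Given $(x,y)\in S$, choose points $x=y_0,\dots,y_N=y$ on a geodesic with $\bar d(y_k,y_{k+1})<\delta$. For $i\ge I$, the numbers $h_i(x,y_k)$ start at $0$ and change by less than $0.1R$ per step. By \eqref{eq:gap2}, they never exceed $0.8R$. Hence $h_i\le0.8R$ on $S$ for all $i\ge I$. Now \eqref{eq:gap}, with $r=0.9R$ and arbitrary $\varepsilon$, shows that $3R/2$ is good. This contradicts the definition of $R$.

\paragraph{(d) fails.} Suppose that (d) holds, and put $H:=\limsup_ih_i$. By \eqref{eq:gap2}, $H$ takes no value in $(0.8R,0.9R)$ on $S$. The function $H(x,\gamma(t))$ is continuous and vanishes at $t=0$, so $H\le0.8R$ on $S$. Each pair in $S$ therefore has $h_i\le0.9R$ for large $i$. By \eqref{eq:gap} and Lemma~\ref{lem:basic}(2), $V_i\to d$ pointwise on $S$, and the convergence is uniform by (F3). Thus $V_i/d\to1$ uniformly on $\{R/2\le d\le3R/2\}$. Since $R/2$ is good, so is $3R/2$, which is again a contradiction.

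\paragraph{(c) fails.} Suppose that $(V_i)$ is eventually equicontinuous. We show that $\lambda_j\le1/(2+\theta^{-1})$ for every $j$. We first find a pair whose distance is at least $R$ and whose limiting value is at most $R/2$. We then use the accuracy of the critic at distance $R$ to improve the bound on that distance.

We begin with the following observation:
\begin{equation}\label{eq:moving}
P_k\to P,\quad d(P)\le R,\quad n_k\to\infty\quad\implies\quad V_{n_k}(P_k)\to d(P).
\end{equation}
Indeed, by (F2) every neighborhood of $P$ contains a pair $P'$ with $d(P')<R$. At such a pair $V_i(P')\to d(P')$. Eventual equicontinuity at $P$ and continuity of $d$ then give \eqref{eq:moving}.

Take $\delta_k\in(0,R)$ with $\delta_k\to0$. The number $R-\delta_k$ is good and $R+\delta_k$ is not. By \eqref{eq:gap}, there are an index $i_k\ge k$ and a pair $(x_k,y_k)$ with
\[
d(x_k,y_k)\le R+\delta_k,\qquad h_{i_k}(x_k,y_k)>R-\delta_k.
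\]
Put $z_k:=\pi_{i_k}(x_k,y_k)$, and pass to a subsequence with $(x_k,y_k,z_k)\to(x,y,z)$. Then $l:=d(x,y)\le R$ and $\max\{d(x,z),d(z,y)\}\ge R$. Write $\alpha_k:=V_{i_k}(x_k,z_k)$ and $\beta_k:=V_{i_k}(z_k,y_k)$. By \eqref{eq:critic} and \eqref{eq:moving}, $\alpha_k+\beta_k\to l$. By Lemma~\ref{lem:basic}(2), $\limsup_k2(\alpha_k^2+\beta_k^2)\le l^2$. Therefore $\alpha_k-\beta_k\to0$, and both sequences tend to $l/2$.

Suppose first that $D:=d(x,z)\ge R$. Choose $w$ on a geodesic from $x$ to $z$ with $d(x,w)=R$ and $d(w,z)=D-R$. Testing the point $z_k$ in \eqref{eq:actor} for the pair $(x_k,w)$ gives
\[
V_{i_k+1}(x_k,w)^2\le2(1+\eta_{i_k}\Delta^p)^2\left(\alpha_k^2+U_{i_k}(\Delta)^2d(z_k,w)^2\right).
\]
By \eqref{eq:moving}, the limit of this inequality is $R^2\le l^2/2+2d(z,w)^2$. Hence $d(z,w)\ge R/2$, and so $D-R=d(w,z)\ge\theta^{-1}R/2$. For each $j$, we have $\lambda_jd(x_k,z_k)\le\alpha_k$ once $i_k\ge j$. It follows that
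\[
\lambda_j\le\frac{l/2}{D}\le\frac{R/2}{R+\theta^{-1}R/2}=\frac1{2+\theta^{-1}}.
\]

If instead $D:=d(z,y)\ge R$, choose $w$ on a geodesic from $z$ to $y$ with $d(w,y)=R$. Testing $z_k$ for the pair $(w,y_k)$ gives $d(w,z)\ge R/2$ in the same way. Thus $D-R=d(z,w)\ge\theta^{-1}R/2$, and the bound follows with $\beta_k$ in place of $\alpha_k$. \qed

\subsection{Proof of Theorem~\ref{thm:penalty}}\label{app:pen}
Put $c_n:=\prod_{i<n}\sqrt{1+\kappa_i}$. This sequence is unbounded if and only if $\sum_i\kappa_i=\infty$. By \eqref{eq:pen},
\[
V_{i+1}^2=(1+\kappa_i)(a_i^2+b_i^2)+2(1-\kappa_i)a_ib_i\ge(1+\kappa_i)\max\{a_i,b_i\}^2.
\]
So every level-$0$ piece $P$ of a pair $(x,y)$ split from level $n$ satisfies $c_n\lambda_0d(P)\le c_nC(P)\le V_n(x,y)\le\Lambda\Delta$. By \eqref{eq:chain},
\[
\lambda_n\ge1-\tilde\omega(\Delta/c_n).
\]
If $c_n\to\infty$, this and Lemma~\ref{lem:basic}(2) give $e_n\to0$. The statement on $h_i$ and $g_i$ follows from Lemma~\ref{lem:balance}.

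Now suppose that $(c_n)$ is bounded. Let $X=[0,T]$ with $T>\sqrt2\sup_nc_n$, and let $C=\min\{d,1\}$. Put $t_0:=1$ and $t_{i+1}:=\sqrt2\,c_i$, so that $c_i\le t_i\le t_{i+1}$. We construct a penalized run in which $V_i$ equals $d$ on $\{d\le t_i\}$ and $c_i$ elsewhere. This holds for $i=0$. If it holds for $i$, then $V_i\ge\min\{d,c_i\}$, so
\[
V_i(x,w)^2+V_i(w,y)^2\ge\min\{d(x,y)^2/2,\ c_i^2\}.
\]
If $d(x,y)\le t_{i+1}$, the midpoint attains this bound, because $d(x,y)/2\le t_i$. It gives $V_{i+1}(x,y)=d(x,y)$. Otherwise $w=x$ attains the bound and gives $V_{i+1}(x,y)=\sqrt{1+\kappa_i}\,c_i=c_{i+1}$. This completes the construction, and $V_i(0,T)=c_i<T/\sqrt2$ for all $i$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Below, $A_1,A_2,A_3$ denote constants independent of the index and of the pair. We have $\omega(t)\le Kt^p$ and $\sum_j2^{pj}\eta_j<\infty$. Hence
\begin{equation}\label{eq:Urate}
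U_i(t)\le1+A_12^{-pi}t^p\qquad(0\le t\le\Delta).
\end{equation}
With Lemma~\ref{lem:basic}(2), this gives the upper bound in the first statement.

For the lower bound, put $q_i:=\sup h_i/d\in[1/2,\Lambda/\lambda_0]$. If $V_i\ge d-K_id^{1+p}$ with $K_i\ge0$, then
\[
V_{i+1}\ge h_i+g_i-K_i\left(h_i^{1+p}+g_i^{1+p}\right)\ge d-2q_i^{1+p}K_i\,d^{1+p}.
\]
So $V_i\ge d-K_id^{1+p}$ for all $i$, where
\[
K_i:=K\,2^{-pi}\prod_{j<i}(2q_j)^{1+p}.
\]
Since $e_i\to0$, we have $2q_i\to1$, and therefore $K_i=O(2^{-pi/2})$. With \eqref{eq:Urate}, this gives $e_i=O(2^{-pi/2})$. Lemma~\ref{lem:balance} now yields $2q_i-1=O(2^{-pi/4})$. The infinite product of the numbers $2q_j$ thus converges, and $K_i=O(2^{-pi})$. This proves the first statement.

Choose $I$ with $q_i\le3/4$ for $i\ge I$, and fix such an $i$. For every pair,
\[
h_i+g_i\le a_i+b_i+2K_id^{1+p}\le V_{i+1}+2K_id^{1+p}\le\left(1+A_22^{-pi}d^p\right)d.
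\]
Fix $(x,y)$ and put $l:=d(x,y)$. After $k$ rounds of bisection with $\pi_i$, each piece has distance at most $(3/4)^kl$. The sum $s_k$ of these distances satisfies $s_0=l$ and
\[
s_{k+1}\le\left(1+A_22^{-pi}(3/4)^{pk}l^p\right)s_k.
\]
Hence $\sup_ks_k\le l\exp(A_32^{-pi}l^p)\le l+A\,2^{-pi}l^{1+p}$ for a suitable $A$.

Let $\gamma$ be the resulting map on dyadic times. An interval $[t,t']$ with dyadic endpoints and $t'-t\le2^{-k}$ is a finite union of consecutive dyadic intervals, with at most two of each length $2^{-j}$, $j\ge k$. Therefore $d(\gamma(t),\gamma(t'))\le8(3/4)^kl$. By (F1) and compactness, $\gamma$ extends continuously to $[0,1]$. By continuity, its length can be computed from partitions at dyadic times. By the triangle inequality, it is at most $\sup_ks_k$. \qed

\subsection{Proof of Proposition~\ref{prop:finsler}}\label{app:finsler}
Put $K:=L/(2\mu^2)$. Integrating $F$ along the segment from $x$ to $y$ and using \eqref{eq:finsler}, we get
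\begin{equation}\label{eq:seg}
d(x,y)\le\int_0^1F(x+t(y-x),\,y-x)\,dt\le C(x,y)+\tfrac L2\|y-x\|^2\le C(x,y)+KC(x,y)^2.
\end{equation}
Conversely, let $\gamma$ be a Lipschitz curve from $x$ to $y$ with $\int F(\gamma,\dot\gamma)=l$. Its Euclidean length is at most $l/\mu$. By Jensen's inequality and \eqref{eq:finsler},
\[
C(x,y)\le\int F(x,\dot\gamma)\le l+L\int\|\gamma-x\|\,\|\dot\gamma\|\le l+Kl^2.
\]
Thus $C\le d+Kd^2$. Both $C$ and $d$ are comparable to $\|y-x\|$. Hence $C$ and $C+KC^2$ satisfy Assumption~\ref{ass} and differ from $d$ by $O(d^2)$.

It remains to check that $e_i\to0$. In the first case, the first inequality of \eqref{eq:seg} gives $C\ge\lambda d$. In the second, \eqref{eq:seg} gives $C+KC^2\ge d$. So Theorem~\ref{thm:main}(b) applies in both. The third case follows from Theorem~\ref{thm:penalty}. \qed

\end{document}
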